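# Regular Connected Constraints That Preserve the Kolmogoroff Characterization in Rational Approximation of Type (n, n)

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We determine the regular, connected constraints under which best uniform rational approximations of high degree are characterized by the local Kolmogoroff condition.

Warth [1] proved that this condition is necessary under regular nonlinear equality and inequality constraints. For sufficiency he used a further hypothesis, property S, which goes back to Brosowski and Wegmann [2]. He verified it for rational functions with restricted range or with linear restrictions on the coefficients. Restricted ranges and interpolatory conditions are also studied in [3–5]; see [6] for a survey and [7] for recent work. In the rational problems of [1] the admissible pairs of numerator and denominator form a convex set. This leaves open whether a truly nonlinear side condition can admit the same characterization, and which constraints cannot. We know of no earlier result that describes all the admissible constraints.

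Let $K\subset C^k[0,1]$ be defined by a compact family of $C^1$ inequalities and finitely many $C^1$ equations. Assume that $K$ is connected, and regular in the sense of [1]. No convexity is assumed. We approximate by the rational functions of type $(n,n)$ in $K$. Our main result, Theorem 8, says that the following statements are equivalent.

* The local Kolmogoroff condition characterizes best approximations for infinitely many $n$.
* It does so for all large $n$.
* $K$ is given by Hermite interpolation conditions, a restricted range for the remaining factor, and a monotone coupling of the two end values of that factor.

The couplings include nonlinear equations such as $r(1)=F(r(0))$ with $F'<0$, for which we obtain an alternation theorem. For a large class of other constraints, Theorem 7 shows that in every large degree there are strongly unique local best approximations which are not best. Other types $(m,n)$ and restrictions on coefficients are not treated.

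The main tool is Theorem 5. It uses continued fractions to embed an approximate affine copy of the rational functions of low degree into those of high degree, in a way that preserves order intervals. The link between Kolmogoroff's criterion and connected order intervals comes from the theory of suns [8, 9]. The role of parity is familiar from periodic Tchebycheff systems [10]. Describing a set by pointwise bounds when it is closed under convex combinations with variable coefficients is also a known idea; compare [11].

## 2. Regular Constraints

Let $X=[0,1]$, let $\|\cdot\|$ be the uniform norm, and let $E=C^k(X)$ with $\|g\|_k=\max_{j\le k}\|g^{(j)}\|$. Smooth means $C^\infty$. The polynomials of degree at most $n$ form the space $\Pi_n$. Intervals have positive length, and zeros are counted with multiplicity.

Let $\Gamma$ be compact, possibly empty. Let $G_\tau:E\to\mathbb R$ $(\tau\in\Gamma)$ and $p:E\to\mathbb R^s$ $(s\ge0)$ be of class $C^1$, with $G_\tau(g)$ and $G_\tau'(g)$ jointly continuous in $(\tau,g)$. Put
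$$K=\{g\in E: p(g)=0,\ G_\tau(g)\le 0\ (\tau\in\Gamma)\}.$$
Let $K^\circ$ be the subset on which all inequalities are strict. An index $\tau$ is active at $g$ if $G_\tau(g)=0$. Put
$$L(g)=\{h\in E:p'(g)h=0,\ G_\tau'(g)h\le0\text{ for active }\tau\}.$$
As in [1], $g\in K$ is *regular* if $p'(g)$ is surjective and some $h_0\in\ker p'(g)$ has $G'_\tau(g)h_0<0$ for all active $\tau$.

**Throughout, $K$ is nonempty and connected, and all its points are regular.**

**Lemma 1.** (a) *Let $g\in K$, $h\in L(g)$ and $\delta>0$. One can take $h_0$ to be a polynomial, and for small $\varepsilon>0$*
$$g+\varepsilon(h+\delta h_0)+v(\varepsilon)\in K^\circ,$$
*where $v(\varepsilon)=o(\varepsilon)$ lies in a fixed finite-dimensional space of polynomials. In particular $\operatorname{dist}(g+\varepsilon h,K)=o(\varepsilon)$. Conversely, every limit of quotients $(g_j-g)/\varepsilon_j$ with $g_j\in K$, $\varepsilon_j\downarrow0$ lies in $L(g)$.*

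(b) *$K^\circ$ is connected, and its polynomials are dense in $K$.*

*Proof.* Choose an $s$-dimensional space $V$ of polynomials with $p'(g)V=\mathbb R^s$. Approximation by polynomials, followed by a correction in $V$, gives a polynomial $h_0$. The implicit function theorem gives $v(\varepsilon)\in V$, and the strict inequalities follow from [1, Lemma 1]. The converse follows by differentiation. Approximation and correction in $V$ also give the density in (b).

Near a point of $K\setminus K^\circ$, parametrize $\{p=0\}$ by $\ker p'(g)$. In this chart $\max_\tau G_\tau$ decreases strictly in the direction $h_0$, so $K^\circ$ is the strict epigraph of a continuous function. Thus every point of $K$ has a neighborhood whose intersection with $K^\circ$ is nonempty and connected. Since $K$ is connected, so is $K^\circ$. ∎

Let $R_n=\{P/Q:P,Q\in\Pi_n,\ Q>0\text{ on }X\}$ and $M_n=K\cap R_n$. If $r=P_0/Q_0$ in lowest terms, then $\deg r=\max(\deg P_0,\deg Q_0)$. A representation $r=P/Q$ in $R_n$ has the tangent space
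$$\mathcal T(P,Q)=\{(A-rB)/Q:A,B\in\Pi_n\}=\Pi_{n+\deg r}/(Q_0Q).\tag{1}$$
We use the following classical fact, proved by normalizing the coefficients.

(C) A uniformly bounded sequence in $R_n$ has a subsequence that converges off a finite set to some $r\in R_n$. If $\deg r=n$, the normalized coefficients converge to those of $r$. Near such an $r$, the set $R_n$ is a manifold on which all $C^j$ topologies coincide.

Given $f\in C(X)$, an element $r\in M_n$ satisfies the *local Kolmogoroff condition* if, for every representation $(P,Q)$ of $r$ and every $h\in\mathcal T(P,Q)\cap L(r)$,
$$\min\{(f-r)(x)h(x):|f(x)-r(x)|=\|f-r\|\}\le0 .$$
We say that *$M_n$ is characterized* if, for every $f\in C(X)$, the best approximations from $M_n$ are exactly the elements satisfying this condition. Existence of best approximations is not required.

**Definition.** (a) Let $\sigma=\pm1$. A set $\Omega\subset\mathbb R^2$ is a *$\sigma$-coupling* if the following holds for all $y,\bar y\in\Omega$, with $\bar y-y=(\Delta_0,\Delta_1)$.

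(C1) If $\sigma\Delta_0\Delta_1\ge0$, then $y+(t_0\Delta_0,t_1\Delta_1)\in\Omega$ for all $t_0,t_1\in(0,1)$.

(C2) If $\sigma\Delta_0\Delta_1<0$, then some vector $(t_0\Delta_0,t_1\Delta_1)$ with $t_0,t_1>0$ is tangent to $\Omega$ at $y$. That is, it is a limit of quotients $(y^j-y)/\varepsilon_j$ with $y^j\in\Omega$, $\varepsilon_j\downarrow0$.

(b) $K$ is *standard* if its smooth elements are exactly the functions
$$H+\omega v,\qquad v\text{ smooth},\quad l\le v\le u,\quad (v(0),v(1))\in\Omega .$$
Here $H$ is a polynomial, $\omega$ is a monic polynomial with all its zeros in $X$ (possibly $\omega=1$), $l,u:X\to[-\infty,\infty]$, and $\Omega$ is a $(-1)^{\deg\omega}$-coupling.

We call $(v(0),v(1))$ the *end data*. The choice $\Omega=\mathbb R^2$ means no coupling. The graph of a $C^1$ function $F$ with $\sigma F'<0$ is a $\sigma$-coupling.

## 3. Standard Constraints

**Theorem 2.** *Let $K$ be standard. For every $n$ the local Kolmogoroff condition is sufficient. For all large $n$ it is also necessary.*

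*Proof. Sufficiency.* Let $r=P/Q$ and $\bar r=\bar P/\bar Q$ be distinct elements of $M_n$, with end data $y,\bar y$. We find a representation of $r$ and a positive function $W$ such that
$$h=W(\bar r-r)\in\mathcal T\cap L(r).$$
This suffices: if $\bar r$ is a better approximation than $r$, then $h$ violates the condition.

Put $\sigma=(-1)^{\deg\omega}$. If $\sigma\Delta_0\Delta_1\ge0$, then (C1) gives $(P+\varepsilon\bar P)/(Q+\varepsilon\bar Q)\in K$ for $\varepsilon>0$. We take $W=\bar Q/Q$.

If $\sigma\Delta_0\Delta_1<0$, then $\bar PQ-P\bar Q$ has an odd number of zeros in $X$. Hence it has a real zero outside $X$, or its degree is less than $2n$. In either case there is $(a,b)\ne0$ with
$$a(P,Q)+b(\bar P,\bar Q)=\ell\,(P^*,Q^*),\qquad P^*,Q^*\in\Pi_{n-1},$$
where $\ell\in\Pi_1$ is positive on $X$. We may assume that $b=1$ or $(a,b)=(1,0)$. In these two cases consider, respectively,
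$$\frac{P+tP^*}{Q+tQ^*}=r+\frac{t\bar Q}{\ell(Q+tQ^*)}(\bar r-r),\qquad
\frac{cP^*+\varepsilon\bar P}{cQ^*+\varepsilon\bar Q}=r+\frac{\varepsilon\bar Q}{cQ^*+\varepsilon\bar Q}(\bar r-r),$$
where $t,c\in\Pi_1$ are positive on $X$ and $t$ is small.

Take $y^j,\varepsilon_j$ from (C2). We can choose $t_j$, respectively $c_j$ with $\varepsilon=\varepsilon_j$, so that the resulting function $r_j$ has end data $y^j$. Then $t_j/\varepsilon_j$, respectively $c_j$, tends to a positive affine function. For large $j$ the coefficient of $\bar r-r$ lies in $(0,1)$, so $r_j\in M_n$. The limit of $(r_j-r)/\varepsilon_j$ is the required $h$. It lies in $\mathcal T(P,Q)$, respectively in $\mathcal T(cP^*,cQ^*)$ with $c=\lim c_j$.

*Necessity.* By [1, Theorem 5], the condition is necessary at each representation that is regular for the constraints written in terms of $(P,Q)$. Fix two distinct polynomials $g_1,g_2\in K$, and let $n\ge2+\max\deg g_i$.

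Suppose a representation $r=P/Q$ is not regular. By separation there is a nontrivial finite combination
$$\lambda=\sum c_\tau G'_\tau(r)+c\cdot p'(r),\qquad c_\tau\ge0,\ \tau\text{ active},$$
which vanishes on $\mathcal T(P,Q)$. We have $\lambda\le0$ on $L(r)$, and $\lambda\ne0$ since $K$ is regular.

For smooth $w\ge0$ and small $\varepsilon>0$, the function $r+\varepsilon x(1-x)w(g_i-r)$ lies in $K$. So the distribution $x(1-x)(g_i-r)\lambda$ is nonpositive. By (1) it vanishes on $1/Q$, and therefore it is zero. Thus $x(1-x)(g_1-g_2)\lambda=0$.

Every polynomial $A$ is congruent modulo $x(1-x)(g_1-g_2)$ to some $A_0\in\Pi_n$. Hence $\lambda(A/Q)=\lambda(A_0/Q)=0$. By density $\lambda=0$, a contradiction. ∎

## 4. Order Intervals

An element $r\in M_n$ is a *strongly unique local best approximation* to $f$ if, for some $\kappa>0$,
$$\|f-\bar r\|\ge\|f-r\|+\kappa\|\bar r-r\|$$
for all $\bar r\in M_n$ near $r$. Call $n$ *good* if, for every $f$, each such element is a best approximation.

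If $M_n$ is characterized, then $n$ is good. Indeed, a local best approximation $r$ to $f$ is a best approximation to $r+t(f-r)$ for small $t>0$, and the local Kolmogoroff condition does not depend on $t$.

We shall use the following test functions. Let $\bar r-r$ be nonzero at each point of a finite nonempty set $Z$. Choose a continuous $\zeta$ with $\zeta=\operatorname{sign}(\bar r-r)$ on $Z$ and $|\zeta|<1$ elsewhere. For large $c$,
$$f=r+c\zeta\quad\text{satisfies}\quad\|f-\bar r\|<\|f-r\|.\tag{2}$$

Let $[r_0,r_1]_n$ be the set of $r\in R_n$ lying between $r_0$ and $r_1$ at every point of $X$.

**Lemma 3.** *Let $n$ be good and $r_0,r_1\in M_n$. If all elements of $[r_0,r_1]_n$ have degree $n$, then $K\cap[r_0,r_1]_n$ is connected.*

*Proof.* The set is compact by (C). If it is disconnected, it has a nonempty, compact, relatively open subset $A$ with $r_1\notin A$. A small closed neighborhood $U$ of $A$ in $M_n$ is compact and meets $[r_0,r_1]_n$ only in $A$.

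Let $I(x)$ be the segment joining $r_0(x)$ and $r_1(x)$. Minimize over $U$ the functional
$$\int_0^1(r-r_1)^2\,dx+\beta\int_0^1\operatorname{dist}(r(x),I(x))^2\,dx .$$
As $\beta\to\infty$ the minimizers approach $A$. For large $\beta$ we therefore obtain a local minimizer $r^\circ\ne r_1$ on $M_n$, of degree $n$. The gradient of the functional at $r^\circ$ is a continuous function $\mu$ with the sign of $r^\circ-r_1$.

The limits of $(r-r^\circ)/\|r-r^\circ\|$, as $r\to r^\circ$ in $M_n$, form a compact set of nonzero rational functions $h$ with $\int\mu h\ge0$. Since $\mu h$ has only finitely many zeros, $h(r_1-r^\circ)<0$ somewhere. By compactness there are $\kappa>0$ and a finite nonempty set $Z$, on which $r_1\ne r^\circ$, such that
$$\min_Z\,(r-r^\circ)\operatorname{sign}(r_1-r^\circ)\le-\kappa\|r-r^\circ\|$$
for all $r\in M_n$ near $r^\circ$. Take $f$ from (2) for the pair $r^\circ,r_1$. Then $r^\circ$ is a strongly unique local best approximation which is not best. ∎

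## 5. An Embedding Theorem

In this section $k$ is arbitrary. Fix $x_0\in(0,1)$, and put $\xi=x-x_0$ and $z=1/\xi$.

**Lemma 4.** *Let $a\in C^k(X)$ be nonnegative and vanish near $x_0$. Let $\eta$ be a polynomial in $\xi$, and let $\varepsilon>0$. For all large $N$ there is a polynomial $b$ in $z$ of degree $2N$ such that $b+\eta>0$ for $x\ne x_0$ and $\|1/(b+\eta)-a\|_k<\varepsilon$.*

*Proof.* Put $\gamma=\exp(-z^2)$ and $\gamma_N=(1+z^2/N)^{-N}$. Since $d/dx=-z^2\,d/dz$, we have $z^j\gamma_N\to z^j\gamma$ in $C^k(X)$ for each $j$.

The Hermite functions span a dense subspace of the Schwartz space [12], and the substitution $z=1/\xi$ maps that space continuously into $C^k(X)$. Hence the functions $b_*(z)\gamma$, with $b_*$ a polynomial, approximate every smooth function vanishing near $x_0$. They therefore approximate every $C^k$ function whose $k$-jet at $x_0$ is zero.

Fix a small $\delta>0$. The function $F=\gamma/(a+\delta\gamma)$ is positive and equals $1/\delta$ near $x_0$. So we can choose $b_*$ such that $\delta^{-1}+(b_*+\eta)\gamma$ is as close to $F$ as we wish. With $b=\delta^{-1}(1+z^2/N)^N+b_*$ we get
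$$\frac1{b+\eta}=\frac{\gamma_N}{\delta^{-1}+(b_*+\eta)\gamma_N}.$$
For large $N$ the last denominator is positive, and the quotient is close to $\gamma/F=a+\delta\gamma$. ∎

**Theorem 5.** *Let $g,\alpha\in C^k(X)$, where $\alpha\ge0$ vanishes near $x_0$. Let $B=\{T:\|T\|_k\le\Lambda\}$. For all large $\nu$ there are Möbius transformations $\Phi_\nu$, whose coefficients are rational functions, with the following properties.*

(i) *$\Phi_\nu:B\to C^k(X)$ is continuous, and $\Phi_\nu(T)\to g+\alpha^2T$ uniformly on $B$.*

(ii) *For $T_0,T_1\in B$ we have $\Phi_\nu(T_1)-\Phi_\nu(T_0)=\xi^{2\nu}W(T_1-T_0)$ with a positive continuous $W$.*

(iii) *$\deg\Phi_\nu(T)=\nu+\deg T$ for every rational $T$ that is finite at $x_0$.*

(iv) *If $T_0,T_1\in B\cap R_e$, then $[\Phi_\nu(T_0),\Phi_\nu(T_1)]_{\nu+e}\subset\Phi_\nu([T_0,T_1]_e)$.*

*Proof.* It suffices to reach a given accuracy in (i) for all large $\nu$ of a given parity. We may assume that $g$ is a polynomial. Choose $m>\max(k+1,\deg g)$ of that parity. Put $\rho=\xi^m$ if $m$ is even, and $\rho=\xi^{m-1}(2+\xi)$ if $m$ is odd. Let $r_0=g-C\rho$, with $C>0$ to be chosen.

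The polynomials $U_0=z^mr_0$ and $V_0=z^m$ in $z$ are coprime. Choose $U_{-1},V_{-1}$ of degree less than $m$ with $U_{-1}V_0-U_0V_{-1}=1$. For nonconstant polynomials $b_1,b_2$ in $z$, put
$$(U_1,V_1)=b_1(U_0,V_0)+(U_{-1},V_{-1}),\qquad (U_2,V_2)=b_2(U_1,V_1)-(U_0,V_0),$$
$$\Phi(T)=\frac{U_2-TU_1}{V_2-TV_1},\qquad \nu=\deg V_2=m+\deg b_1+\deg b_2 .$$
Then $U_2V_1-U_1V_2=1$, $\deg U_2\le\nu$, and $\deg U_1,\deg V_1<\nu$. This proves (iii), since a unimodular matrix preserves coprimality.

Put $\eta=V_{-1}/V_0$, $a_1=1/(b_1+\eta)$ and $a_2=1/b_2$. A calculation gives
$$V_2-TV_1=z^m\,\frac{1-a_1a_2-a_2T}{a_1a_2},\qquad
\Phi(T)=r_0+\xi^{2m}\,\frac{a_1(1-a_2T)}{1-a_1a_2-a_2T}.\tag{3}$$

Let $\chi$ be a smooth cutoff that vanishes near $x_0$ and equals $1$ on the support of $\alpha$. Define
$$A=C\chi\rho\,\xi^{-2m},\qquad a_2^*=\frac{\alpha|\xi|^m}{C\rho},\qquad a_1^*=\frac{A}{1+Aa_2^*},\qquad c=a_2^*\,(1+\alpha|\xi|^{-m}).$$
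For $a_i=a_i^*$ we have $1-a_1a_2-a_2T=(1-cT)/(1+Aa_2^*)$, and the second expression in (3) becomes
$$g-C(1-\chi)\rho+\frac{\alpha^2T}{1-cT}.$$
We have $\|c\|_k=O(1/C)$. Fix $C$ large. Then take $\chi=1$ for $|\xi|\ge\delta$, scaled so that $\|(1-\chi)\rho\|_k=O(\delta^{m-1-k})$, and fix $\delta$ small. The last expression is now uniformly close to $g+\alpha^2T$ on $B$.

By Lemma 4 we can choose $b_1,b_2$, of any sufficiently large even degrees, so that $a_i$ is close to $a_i^*$. This proves (i).

By (3), $\xi^\nu(V_2-TV_1)$ has no zero in $X$ for $T\in B$. Its value at $x_0$ is the leading coefficient of $V_2$. The determinant identity now gives (ii).

Finally let $r\in R_{\nu+e}$ lie between $\Phi(T_0)$ and $\Phi(T_1)$. At each $x\ne x_0$, the map $\Phi$ is a Möbius transformation that is finite and increasing on $[-\Lambda,\Lambda]$. So the rational function $T=\Phi^{-1}(r)$ lies between $T_0$ and $T_1$ there. It has no pole in $X$, and $\deg T\le e$ by (iii). ∎

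## 6. The Mixing Property

Write $g*_\varphi\bar g=g+\varphi(\bar g-g)$. Let $\chi$ be smooth, with $0\le\chi\le1$ and $\chi=0$ near a point $x_0\in(0,1)$.

Call $g\in K\cap C^{k'}$, $k'\ge k$, *stable* if there is a $C^1$ map $\pi:C^{k'}\to\mathbb R^{s'}$ such that $\pi(g)=0$, $\pi'(g)$ maps $\chi^2C^{k'}$ onto $\mathbb R^{s'}$, and all smooth zeros of $\pi$ near $g$ lie in $K$.

**Lemma 6.** *Suppose infinitely many $n$ are good. Let $g_0,g_1$ be stable, with the same $\chi$ and $k'$, and let $g_1-g_0=\chi^2d$ with a polynomial $d\ne0$. Let $w>0$ be smooth and $0<\theta<1$. Then there is an affine $t:X\to[0,1]$ with $t(\frac12)=\theta$ and*
$$g_0+\frac{wt}{1-t+wt}\,(g_1-g_0)\in K.\tag{4}$$
*If $d$ has an even number of zeros in $X$, then $t\equiv\theta$ can be taken.*

*Proof.* Since $K$ is closed, we may assume that $w$ is a nonconstant polynomial. Write $d=S_0d_+$, where $S_0$ has all its zeros in $X$ and $d_+>0$ on $X$. For large $e$, choose $j$ so that $S=S_0\xi^{2j}$ has degree $2e$ or $2e-1$.

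For small $\delta>0$ the polynomials $Q_0=1+\delta x^e$ and $Q_1=w+\delta x^e$ are coprime. Choose $P_0,P_1\in\Pi_e$ with $P_1Q_0-P_0Q_1=S$. Put
$$T_i=P_i/Q_i,\qquad\alpha=\chi\,(d_+Q_0Q_1)^{1/2}|\xi|^{-j},\qquad g=g_0-\alpha^2T_0 .$$
Then $g+\alpha^2T_i=g_i$ for $i=0,1$.

We first describe $[T_0,T_1]_e$. If $T=P/Q$ lies in this set, then
$$P_1Q-PQ_1=SA_0,\qquad PQ_0-P_0Q=SA_1,$$
where $A_0,A_1$ are polynomials of degree at most $2e-\deg S$, nonnegative on $X$. It follows that $(P,Q)=A_0(P_0,Q_0)+A_1(P_1,Q_1)$. The coefficient of $x^{e+1}$ in $Q$ vanishes, so $A_0+A_1$ is constant. After normalization $(A_0,A_1)=(1-t,t)$, and
$$T=T_0+\frac{tQ_1}{(1-t)Q_0+tQ_1}(T_1-T_0).\tag{5}$$
Here $t:X\to[0,1]$ is affine, and it is constant if $\deg S=2e$.

A common zero of $P$ and $Q$ would be a zero of $S$, and so would lie in $X$. Hence $P,Q$ are coprime. If $t$ is constant, then $\deg Q=e$; otherwise $\deg(St)=2e$. In both cases $\deg T=e$. By (C), $[T_0,T_1]_e$ is compact.

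The tangent space of $R_e$ at $T_i$ is $\Pi_{2e}/Q_i^2$. Its product with $\alpha^2$ contains
$$\chi^2d_+\,(Q_{1-i}/Q_i)\,b(z)$$
for every polynomial $b$ of degree at most $2j$. Polynomials in $z$ are $C^{k'}$-dense on the support of $\chi$. So if $e$ is large and then $\delta$ is small, the map $T\mapsto\pi_i(g+\alpha^2T)$ is a submersion on $R_e$ at $T_i$. Here $\pi_i$ is the map belonging to $g_i$.

Apply Theorem 5 in $C^{k'}$, with $B$ containing $[T_0,T_1]_e$ in its interior. By (i) and Brouwer's theorem there are $T_i^\nu\to T_i$ in $R_e$ such that $r_i^\nu=\Phi_\nu(T_i^\nu)$ is a zero of $\pi_i$. Thus $r_i^\nu\in M_{\nu+e}$ for large $\nu$.

By (C), every sequence $T^\nu\in[T_0^\nu,T_1^\nu]_e$ has a subsequence converging smoothly to an element of $[T_0,T_1]_e$. For large $\nu$, therefore, all elements of $[T_0^\nu,T_1^\nu]_e$ lie in $B$ and have degree $e$. By (iii) and (iv), all elements of $[r_0^\nu,r_1^\nu]_{\nu+e}$ have degree $\nu+e$.

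Let $\nu+e$ run through good values. By Lemma 3 and (ii), the compact sets
$$\{T\in[T_0^\nu,T_1^\nu]_e:\Phi_\nu(T)\in K\}$$
are connected. Their limit points form a connected subset of $[T_0,T_1]_e$ which contains $T_0$ and $T_1$, and on which $g+\alpha^2T\in K$. This subset contains an element (5) with $t(\frac12)=\theta$. Letting $\delta\to0$ gives (4). ∎

Let $\mathcal P$ be the set of smooth $\varphi:X\to[0,1]$ with $\varphi(0)=\varphi(1)=0$. We say that $K$ has the *mixing property* if $g_0*_\varphi g_1\in K$ for all $g_0,g_1\in K$ and $\varphi\in\mathcal P$.

We need the following invariance theorem [13]. Let $K$ be closed in a Banach space, and let $Y$ be a locally Lipschitz vector field on an open set $O$. Suppose that $\operatorname{dist}(g+\varepsilon Y(g),K)=o(\varepsilon)$ as $\varepsilon\downarrow0$, for each $g\in K\cap O$. Then every trajectory in $O$ that starts in $K$ remains in $K$.

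**Theorem 7.** *If infinitely many $n$ are good, then $K$ has the mixing property. Equivalently, if $K$ lacks this property, then for every large $n$ some $f\in C(X)$ has a strongly unique local best approximation from $M_n$ that is not best.*

*Proof.* In Steps 1–3, let $g_0\in K$ and $g_1\in K^\circ$ agree on an interval $J\subset(0,1)$. Put $D=g_1-g_0$.

*Step 1. For all $w,\theta$, relation (4) holds with some affine $t:X\to[0,1]$, $t(\frac12)=\theta$.*

Nonzero functionals with disjoint supports are independent. So among $2s+1$ disjoint closed intervals in the interior of $J$ there is one, $J'$, that supports no nonzero functional $c\cdot p'(g_0)$ or $c\cdot p'(g_1)$. Hence both derivatives are surjective on a finite-dimensional space $V$ of smooth functions vanishing near $J'$.

Choose $\chi=0$ on $J'$, with $\chi=1$ on the supports of $D$ and of the elements of $V$. Approximate $g_0$ by $\tilde g_0\in K^\circ$, and $D$ by $\chi^2d$ with $d$ a polynomial. A small polynomial correction of $d$ gives $\tilde g_1=\tilde g_0+\chi^2d\in K^\circ$. Both $\tilde g_i$ are stable, with $\pi=p$. Apply Lemma 6 (the case $d=0$ is trivial) and pass to the limit.

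*Step 2. If $\psi\ge0$ is smooth and $\psi(0)=\psi(1)=0$, then $\psi D\in L(g_0)$.*

Let $\theta\to0$ in Step 1. For each $w>0$ we obtain a nonzero affine $q\ge0$ with $qwD\in L(g_0)$.

Let $\lambda\in E^*$ be nonpositive on $L(g_0)$. The convex cone
$$\{(\lambda(xwD),\ \lambda((1-x)wD)):w>0\text{ smooth}\}$$
then misses the open positive quadrant. By separation there is one nonzero affine $q_0\ge0$ with $\lambda(q_0wD)\le0$ for all smooth $w\ge0$. Since $\psi/q_0$ is smooth, $\lambda(\psi D)\le0$. The bipolar theorem gives the claim.

*Step 3. We have $g_0*_\varphi g_1\in K$ for all $\varphi\in\mathcal P$.*

Take an $s$-dimensional space $V$ of functions vanishing on $J'$, with $p'(g_1)V=\mathbb R^s$. Take a smooth $\zeta$ supported in the interior of $J'$ and equal to $1$ on an interval. On the open set where $\zeta(g-g_1)$ is small, the implicit function theorem defines a $C^1$ map
$$\gamma(g)=g_1+\zeta(g-g_1)+v(g)\in K^\circ,\qquad v(g)\in V .$$
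The function $\gamma(g)$ agrees with $g$ on one interval and with $g_1$ on another. It equals $g_1$ if $g=g_1$ on $J'$.

By Step 2, applied to $g$ and $\gamma(g)$, and by Lemma 1, the field $Y(g)=\psi(\gamma(g)-g)$ satisfies the hypothesis of the invariance theorem. Its trajectory from $g_0$ is $g_1-\exp(-t\psi)D$, $t\ge0$. Taking $t=1$ and $\psi=-\log(1-\varphi)$ proves the claim for $\varphi<1$. The general case follows by closure.

*Step 4. Arbitrary pairs.* The map $\gamma$ can be constructed near any point of $K^\circ$, and $K^\circ$ is connected. So any $g_0,g_1\in K^\circ$ are joined by a chain $g^0=g_0,g^1,\dots,g^N=g_1$ in $K^\circ$ in which $g^{i-1}=g^i$ on an interval $J_i$.

Let $\varphi\in\mathcal P$ vanish on an open interval $I\subset(0,1)$. Choose closed intervals $I_0,I_1\subset I$, and shrink all intervals so that $I_0,I_1,J_1,\dots,J_N$ are disjoint closed subintervals of $(0,1)$. Choose $\zeta\in\mathcal P$, vanishing on $I_0$ and near $0,1$, and equal to $1$ on $I_1,J_1,\dots,J_N$.

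By Step 3, the functions $h^0=g_0$ and $h^i=h^{i-1}*_\zeta g^i$ lie in $K$. The last one equals $g_1$ on $I_1$, and equals $g_0$ on $I_0$ and near $0,1$. Mixing it with $g_0$ by a suitable cutoff gives $h\in K$ such that $h=g_1$ on $I_1$, while $h=g_0$ on $I_0$ and outside a compact subset of $I$.

Step 3 now gives $h*_\varphi g_1\in K$. This function equals $h$ on $I$, and so equals $g_0$ on $I_0$. One more mixing with $g_0$, by a cutoff supported in $I$, gives $g_0*_\varphi g_1\in K$.

By density this holds for all $g_0,g_1\in K$. Finally, for any $\varphi\in\mathcal P$ with $\varphi<1$, a partition of unity applied to $\log(1-\varphi)$ gives $1-\varphi=(1-\varphi_1)(1-\varphi_2)$, where each $\varphi_i\in\mathcal P$ vanishes on an interval. Apply the result twice, and use closure for general $\varphi$. ∎

## 7. Characterization of the Constraints

**Theorem 8.** *For a nonempty, connected, regular set $K$ as in Section 2, the following are equivalent.*

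(a) *$M_n$ is characterized for infinitely many $n$.*

(b) *$M_n$ is characterized for all large $n$.*

(c) *$K$ is standard.*

*Proof.* Theorem 2 gives (c) ⇒ (b), and (b) ⇒ (a) is trivial. Assume (a). Then infinitely many $n$ are good, and $K$ has the mixing property.

*Step 1. The data.* Fix a polynomial $H\in K^\circ$. Let $\omega$ be a monic polynomial of maximal degree, with all zeros in $X$, that divides $g-H$ for every smooth $g\in K$. It exists and has degree at most $s$, because for large $N$ the set $K\cap\Pi_N$ contains a submanifold of codimension $s$ in $\Pi_N$. Put
$$\hat K=\{v\text{ smooth}:H+\omega v\in K\},\qquad l(x)=\inf_{\hat K}v(x),\qquad u(x)=\sup_{\hat K}v(x).$$
Let $\Omega$ be the set of end data of $\hat K$, and let $\sigma=(-1)^{\deg\omega}$.

The set $\hat K$ is closed under smooth convergence and has the mixing property. By maximality of $\omega$, we have $l<u$ everywhere. Call a smooth $v$ *strict* if $l<v<u$ on $X$. Since $l$ is upper and $u$ is lower semicontinuous, strict functions exist. Their end values can be prescribed arbitrarily within the bounds, and strictness survives small uniform changes. We claim that
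$$v_0*_\varphi v\in\hat K\qquad(v_0\in\hat K,\ v\text{ strict},\ \varphi\in\mathcal P).\tag{6}$$

Near each point of $X$, the function $v$ is a convex combination of two elements of $\hat K$, with smooth coefficients. Hence $v=\sum\varphi_iv_i$ with $v_i\in\hat K$ and a finite smooth partition of unity $(\varphi_i)$. If $\varphi<1$, then $(1-\varphi)v_0+\sum\varphi\varphi_iv_i$ arises from $v_0$ by finitely many mixings. Closure gives (6).

*Step 2. Stable representatives.* Fix $x_0\in(0,1)$ with $\omega(x_0)\ne0$, and a strict function $v^\circ$. Given $y\in\Omega$, take $v_0\in\hat K$ with end data $y$. Put $v_y=v_0*_\varphi v^\circ$, where $\varphi\in\mathcal P$ equals $1$ near $x_0$ and $\varphi/(x(1-x))>0$ on $X$.

Every smooth $v$ with end data $y$ that is $C^1$-close to $v_y$ lies in $\hat K$. Indeed $v=v_0*_\varphi\big(v^\circ+(v-v_y)/\varphi\big)$, and (6) applies.

Let $y\ne\bar y$ in $\Omega$. The difference $v_{\bar y}-v_y$ vanishes near $x_0$. Choose $\chi$ to be $1$ on its support and near the zeros of $x(1-x)\omega$. Approximate the difference in $C^1$ by a polynomial $\hat d$ with $\hat d(i)=\Delta_i$, $i=0,1$. Then
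$$g_0=H+\omega v_y,\qquad g_1=g_0+\chi^2d,\qquad d=\omega\hat d,$$
give elements of $K$ with end data $y,\bar y$. Both are stable in $C^{k'}$, $k'=\max(k,\deg\omega+2)$. For $\pi_i(g)$ we take the Hermite data of $g-g_i$ at the zeros of $x(1-x)\omega$.

*Step 3. Condition (C1).* If $\sigma\Delta_0\Delta_1>0$, then $d$ has an even number of zeros in $X$.

If $\Delta_0=0$, choose $v^\circ(0)\ne y_0$. In
$$v_y'(0)=v_0'(0)+\varphi'(0)\big(v^\circ(0)-y_0\big)$$
the positive number $\varphi'(0)$ can be chosen separately for $y$ and $\bar y$. So $\hat d'(0)$ can be given either sign, and we can again make the number of zeros even. The case $\Delta_1=0$ is symmetric.

Lemma 6 with $\theta=\frac12$ gives $g_0+\frac{w}{1+w}(g_1-g_0)\in K$ for every smooth $w>0$. This proves (C1).

*Step 4. Condition (C2).* Let $\sigma\Delta_0\Delta_1<0$, so that $d$ has an odd number of zeros in $X$. After a small change, the zeros of $\hat d$ in $X$ are simple. Write $d=S_0d_+$ as in Lemma 6.

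For large $e$, let $S=S_0S_1$ have degree $2e-1$. Here $S_1$ is monic and has an even number of distinct zeros, different from those of $d$, in an open interval about $x_0$ on which $\chi=0$. Choose coprime $Q_0,Q_1$, positive on $X$, of degrees $e-1$ and $e$. Solve
$$P_1Q_0-P_0Q_1=S,\qquad P_0\in\Pi_{e-1},\quad P_1\in\Pi_e .$$
The functions $T_i=P_i/Q_i$ have degrees $e-1$ and $e$. Put $\alpha=\chi(d_+Q_0Q_1/S_1)^{1/2}$ and $g=g_0-\alpha^2T_0$. Then $g+\alpha^2T_i=g_i$.

For $e\ge\deg\omega+2$, the map $\pi_i'$ is surjective on $\alpha^2\Pi_{e-1}/Q_i$. By Theorem 5 and Brouwer's theorem there are $P_i^\nu\to P_i$, with $P_i^\nu-P_i\in\Pi_{e-1}$, such that
$$r=\Phi_\nu(P_0^\nu/Q_0),\qquad \bar r=\Phi_\nu(P_1^\nu/Q_1)$$
are zeros of $\pi_0$ and $\pi_1$. Take $\nu$ large, with $M_n$ characterized for $n=\nu+e$. Then $r=P/Q$ and $\bar r=\bar P/\bar Q$ lie in $K$, have degrees $n-1$ and $n$, and have end data $y$ and $\bar y$.

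By Theorem 5(ii), $\omega$ divides $P_1^\nu Q_0-P_0^\nu Q_1$. The quotient is close to $S/\omega$, so it has $2e-1-\deg\omega$ simple zeros in $(0,1)$. Adding the $2\nu$ zeros at $x_0$, we find
$$\bar PQ-P\bar Q=\omega\hat S,$$
where $\hat S$ has degree $2n-1-\deg\omega$ and all its zeros in $(0,1)$.

We may assume that these zeros are simple. Indeed, $(\bar P,\bar Q)\mapsto\bar PQ-P\bar Q$ maps $\Pi_n^2$ onto $\Pi_{2n-1}$, so a small change of $(\bar P,\bar Q)$ splits them while keeping the factor $\omega$. Adding $\ell\,(P,Q)$ to $(\bar P,\bar Q)$, with a small $\ell\in\Pi_1$, then restores the end data without changing $\hat S$. By stability $\bar r$ remains in $K$.

The zeros of $\hat S$ divide $(0,1)$ into $2n-\deg\omega$ intervals. Let $Z$ contain one point from each, avoiding the zeros of $\omega$, and take $f$ from (2). Since $r$ is not best, there is $h\in L(r)$, in the tangent space of some representation of $r$, with $h(\bar r-r)>0$ on $Z$.

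By Lemma 1(a), for each $\delta>0$ the function $h+\delta h_0$ is a smooth limit of difference quotients of smooth elements of $K$. So it is divisible by $\omega$, and the end values of $(h+\delta h_0)/\omega$ form a tangent vector to $\Omega$ at $y$. In particular $\omega$ divides $h$.

By (1), $h/\omega$ has a positive denominator and a numerator of degree at most $2n-1-\deg\omega$. This numerator has the alternating signs of $\hat S$ on $Z$, so all its zeros lie between points of $Z$. It therefore has the signs of $\Delta_0$ and $\Delta_1$ at $0$ and $1$. Taking $\delta$ small proves (C2).

*Step 5. There are no further restrictions.* First let $v$ be strict, with end data $y\in\Omega$. Take $v_0\in\hat K$ with the same end data, and write $v-v_0=x(1-x)\eta$. Then
$$v=v_0*_\varphi(v+\varepsilon\eta),\qquad\varphi=\frac{x(1-x)}{x(1-x)+\varepsilon}.$$
For small $\varepsilon>0$, (6) gives $v\in\hat K$.

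Call $y\in\Omega$ *inner* if $l(i)<y_i<u(i)$ for $i=0,1$. Inner points are dense in $\Omega$. To see this, choose $\bar y\in\Omega$ with $\bar y_i\ne y_i$. By (C1) or (C2), there are points of $\Omega$ arbitrarily near $y$ whose $i$-th coordinate is strictly between $y_i$ and $\bar y_i$. Do this for each coordinate in turn.

Now let $v$ be smooth, with $l\le v\le u$ and end data $y\in\Omega$. Choose inner points $y^j\to y$. We can write
$$y_i^j=y_i+t_j(i)\,(c_i^j-y_i),$$
where $t_j:X\to(0,1)$ is affine, $t_j\to0$, and $c_i^j$ stays in a compact subset of $(l(i),u(i))$. Choose strict functions $v_j$ with end values $c^j$, as convex combinations of four fixed strict functions. Then $v*_{t_j}v_j$ is strict and has end data $y^j$, so it lies in $\hat K$. It converges smoothly to $v$. Hence $v\in\hat K$, and $K$ is standard. ∎

## 8. Applications

**Example 1.** *A nonlinear equation.* Let $F\in C^1(\mathbb R)$ with $F'<0$, and let $K=\{g:g(1)=F(g(0))\}$. This set is standard. It is regular in every degree, since the tangent spaces contain the constants. We obtain the following alternation theorem.

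*Let $n\ge1$, and let $r\in M_n$, $r\neq f$, have degree $n$. Then $r$ is a best approximation to $f$ if and only if $f-r$ attains its norm with alternating signs at $2n+1$ points, or attains its norm with the same sign at both $0$ and $1$.*

The admissible directions are $h\in\Pi_{2n}/Q^2$ with $h(1)=F'(r(0))h(0)$. Such an $h$ cannot have the same strict sign at both endpoints. In particular it cannot change sign $2n$ times in $(0,1)$. This proves sufficiency.

If neither alternative holds, some polynomial with at most $2n-1$ zeros, all simple and in $(0,1)$, has the sign of $f-r$ at the extremal points. If its degree is even, one endpoint is not extremal, and we insert another zero near it. Multiplying by a suitable positive affine function and dividing by $Q^2$ gives an admissible direction that violates the local Kolmogoroff condition.

**Example 2.** *Linear equations.* Let $K$ be given by finitely many independent continuous linear equations. In the proof of Theorem 8 we then have $l=-\infty$ and $u=\infty$, and $\Omega$ is the plane or a line not parallel to an axis. So $M_n$ is characterized for large $n$ exactly when the equations amount to Hermite interpolation, $g=H+\omega v$, together with at most one equation
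$$av(0)+bv(1)=c,\qquad(-1)^{\deg\omega}ab>0 .$$
Thus $g(0)+g(1)=0$ preserves the characterization, while $g(0)=g(1)$ destroys it. If the condition $g(\frac12)=0$ is added, then $g(0)=g(1)$ preserves it and $g(0)+g(1)=0$ destroys it.

**Example 3.** *Constraints without the mixing property.* Each of the following defines a connected regular set that lacks the mixing property:
$$\int_0^1g=0,\qquad \int_0^1|g|^q\le1\ \ (1<q<\infty),\qquad g'(\tfrac12)=0,\qquad g^{(j)}\ge0\ \ (j\ge1).$$
In every large degree, Theorem 7 gives a strongly unique local best approximation that is not best. By the scaling argument of Section 4, no criterion depending only on $r$ and on the signed extremal set of $f-r$ can characterize best approximations in these degrees.
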